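# Local Modes and the Complexity of Inference over the Mallows Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioning a Mallows distribution on pairwise comparisons is a basic step in learning from incomplete preferences. We give a randomized algorithm that accepts any partial order as evidence and any dispersion. It approximates the probability of the evidence to relative error $\varepsilon$ and samples the posterior to total variation error $\varepsilon$. Its running time is the number of local modes of the posterior, times a polynomial in the input size and $1/\varepsilon$. A refinement counts modes on a subset of the items, and is polynomial for many posteriors with exponentially many local modes. One such case is an arbitrarily ordered list of items, together with any comparisons among the other items that agree with the reference ranking. The algorithm rests on a continuous insertion process in which the posterior is covered by convex polytopes. We also prove a limit. When the dispersion may tend to 1 with the number $m$ of items, the probability of just two disjoint lists is NP-hard to approximate within $\exp(m^c)$, for some $c>0$. This hardness is caused by items that the evidence never mentions.

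## 1 Introduction

People seldom report complete rankings. They compare a few products, order a shortlist, or rate some films and ignore the rest. To fit a ranking model to such data, or to predict from it, one must evaluate the probability of a partial order and sample the rankings that extend it.

We study these tasks for the model of Mallows [1957]. It gives a ranking probability proportional to $\phi^d$, where $\phi\in(0,1]$ is the *dispersion* and $d$ counts the pairs on which the ranking differs from a *reference ranking*. Exact inference is intractable [Lu and Boutilier, 2014]. At $\phi=1$ it is the #P-complete problem of counting linear extensions [Brightwell and Winkler, 1991].

Research has therefore looked for tractable forms of evidence. Partitioned preferences have a closed form [Lebanon and Mao, 2008]. Kenig and Kimelfeld, whose paper is our starting point, track the positions of items during the Repeated Insertion Model (RIM) and organize them into a Bayesian network. They propose using it to find further tractable fragments and to reason approximately when the network is too wide. Kenig *et al.* [2018] give an exact algorithm that is exponential in a parameter called cover width. Beyond these fragments one relies on the samplers of Lu and Boutilier [2014], or on the importance samplers of Ping *et al.* [2020], who center their proposals at approximate modes of the posterior. These methods have no general polynomial guarantee.

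Guarantees are known when the evidence does not pull against the model. At $\phi=1$, the probability of the evidence is the volume of its order polytope [Stanley, 1986], and can be approximated in polynomial time [Dyer *et al.*, 1991]. For a fixed $\phi<1$, evidence that agrees with the reference ranking is covered by the mixing theorem of Gheissari *et al.* [2025]. Leake *et al.* [2025] sample linear extensions under item weights that respect the order. Their spectral criterion is a plausible second route to the case of agreeing evidence.

Evidence that contradicts the reference ranking can give the posterior many peaks, and finding the highest is NP-hard [Brandenburg *et al.*, 2013]. We show that a large number of peaks is the only possible obstacle to approximate inference.

**Contributions.** We prove the following.

1. For every partial order and every dispersion, approximate inference and sampling take polynomial time per local mode of the posterior. In particular, all unimodal posteriors are tractable, whatever their width.
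2. It suffices to count suitably defined modes on a *base*. This is any set of items that contains the loser of each preference contradicting the reference ranking, and is closed downward under the evidence (Theorem 1). This yields large polynomial fragments (Corollary 1). Each mode gives a convex polytope whose volume is proportional to a Mallows probability (Theorem 2).
3. One list is tractable, but two disjoint lists are inapproximable when $1-\phi$ may be inverse polynomial in $m$ (Theorem 3).

The change of variables is a triangular map in the style of Rosenblatt [1952], and its update rule is a continuous form of the position update of Kenig and Kimelfeld. We combine the polytopes by the coverage method of Karp *et al.* [1989].

**Roadmap.** Section 2 fixes notation. Section 3 develops the continuous insertion process, and Section 4 turns it into an algorithm. Section 5 proves the hardness result, and Section 6 lists what remains open.

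## 2 Preliminaries

### 2.1 Mallows and the Repeated Insertion Model

We name each item by its place in the reference ranking, so the items are $[m]=\{1,\dots,m\}$. An *inversion* of a ranking $r$ is a pair $a<b$ with $b$ ahead of $a$, and $d(r)$ is the number of inversions. The Mallows distribution is

$$P(r)=\frac{\phi^{d(r)}}{Z},\qquad Z=\prod_{j=1}^m(1+\phi+\dots+\phi^{j-1}).$$

RIM [Doignon *et al.*, 2004] generates it by inserting $1,2,\dots,m$ in turn, weighting each place by $\phi$ to the number of inversions it creates.

The *evidence* $\nu$ is an acyclic set of preferences. We write $a\succ b$ for the pairs of its transitive closure, and say that $b$ is *below* $a$. The rankings consistent with $\nu$ form the set $\Omega(\nu)$, whose probability is $P(\nu)$. The *posterior* $P_\nu$ is $P$ conditioned on $\Omega(\nu)$.

A preference $a\succ b$ *agrees* with the reference ranking if $a<b$. Otherwise we call $b$ *demoted*. A *list* is evidence that totally orders a subset of the items.

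A *local mode* is a ranking in $\Omega(\nu)$ in which no swap of adjacent items both stays in $\Omega(\nu)$ and lowers $d$. For $\phi<1$, these are the local maxima of $P_\nu$ on its support.

The dispersion is a rational number given in the input, and the input size is at least $m$.

### 2.2 Convex Bodies

**Fact 1** [Dyer *et al.*, 1991; Lovász and Vempala, 2006]. *Let $K\subset\mathbb R^m$ be a convex body, given by a membership oracle, a ball of radius $\rho$ inside $K$, and a ball of radius $\rho'$ containing $K$. In time polynomial in $m$, $\log(\rho'/\rho)$, $1/\varepsilon$ and $\log(1/\delta)$, one can estimate $\operatorname{vol}K$ within a factor $1\pm\varepsilon$ with probability $1-\delta$, and sample within total variation distance $\delta$ of the uniform distribution on $K$.*

## 3 A Continuous Representation for RIM

A point $x\in[0,1]^m$ ranks the items by increasing coordinate. Let $O(\nu)$ be the set of points with $x_a\le x_b$ whenever $a\succ b$. It is the union of the simplices $O(r)$, $r\in\Omega(\nu)$, which have disjoint interiors and volume $1/m!$ each. We add an end marker $\infty$ with $x_\infty=1$.

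**Definition 1** (Position). *A* frame *is a vector $u\in\mathbb Z^m$. The position of $c\in[m]\cup\{\infty\}$ in frame $u$ is*

$$X_c^u=\int_0^{x_c}\phi^{\sum_i u_i\mathbb 1[x_i<t]}\,dt .$$

Every frame orders the items as $x$ does. For $c\in[m]$, the position $X_c^u$ does not depend on $u_c$. Adding the unit vector $e_i$ to the frame shrinks all lengths behind item $i$ by the factor $\phi$. Hence

$$X_c^{u+e_i}=\min\{X_c^u,\ \phi X_c^u+(1-\phi)X_i^u\}, \tag{1}$$

$$X_c^{u-e_i}=\max\{X_c^u,\ (X_c^u-(1-\phi)X_i^u)/\phi\}. \tag{2}$$

In both equations, the first branch applies when $x_c\le x_i$ and the second when $x_c\ge x_i$.

### 3.1 Insertion Coordinates

Fix $S\subseteq[m]$ and let $R=[m]\setminus S$. We insert the items of $S$ in increasing order, and then those of $R$ in *decreasing* order.

**Definition 2** (Insertion coordinates). *The insertion frame $u(c)$ of item $c$ has entry $\operatorname{sgn}(i-c)$ at each item $i$ inserted before $c$, and $0$ elsewhere. We set $y_c=X_c^{u(c)}$ and $\Phi(x)=(y_1,\dots,y_m)$.*

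Let $p(j)$ be the frame that is $-1$ on $S\cap[1,j)$ and $0$ elsewhere. For $c\in S$ we have $u(c)=p(c)$. For $c\in R$, the frame $u(c)$ is $p(c)$ with all entries after $c$ set to $1$.

**Proposition 1.** *The map $\Phi$ is injective, and linear on each $O(r)$. With $k_S=\sum_{i\in S}(m-i)$,*

$$\operatorname{vol}\Phi(O(r))=\phi^{\,d(r)-k_S}/m!.$$

*Proof.* The coordinate $y_c$ depends only on $x_c$ and the items inserted earlier, and is strictly increasing in $x_c$. So $\Phi$ is triangular and injective. On $O(r)$, each $y_c$ is a fixed linear combination of the gaps between consecutive coordinates of $x$.

The Jacobian determinant is $\phi$ raised to $\sum\operatorname{sgn}(i-c)\mathbb 1[x_i<x_c]$, summed over the pairs with $i$ inserted before $c$. Each term equals $\mathbb 1[\{i,c\}\text{ is an inversion}]-\mathbb 1[i<c]$. Exactly $k_S$ of these pairs have $i<c$. □

Thus a uniform point of $\Phi(O(\nu))$ encodes a sample from $P_\nu$, and the volume of this set is a known multiple of $P(\nu)$.

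**Example 1.** Let $m=2$ and $S=\{1,2\}$. The image of the square is the trapezoid $0\le y_1\le1$, $0\le y_2\le y_1+(1-y_1)/\phi$. The line $y_2=y_1$ cuts it into a triangle of area $1/(2\phi)$ for the ranking $12$ and a triangle of area $1/2$ for the ranking $21$.

### 3.2 Concavity of Positions

Call a frame $u\in\{-1,0,1\}^m$ *admissible* if:

- **(A1)** its entries equal to $-1$ form an initial segment of $S$, and
- **(A2)** whenever $i\in R$ and $u_i=1$, we have $u_k=1$ for all $k>i$.

All the frames $p(j)$ and $u(c)$ are admissible. The next lemma is the reason for inserting $R$ backward.

**Lemma 1.** *Let $v\le u$ be admissible frames and let $c\in[m]\cup\{\infty\}$. There is a finite set of linear forms, in $X_c^v$ and the coordinates $y_i$ with $i\in S$ or $u_i=1$, whose minimum equals $X_c^u$ for all $x$.*

*Proof.* We use induction on $\sum_i u_i$, for all $c$ and $v$ at once. The case $u=v$ is trivial. Otherwise, we first find an index $i$ with $u_i>v_i$ such that $u'=u-e_i$ is admissible.

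Suppose some $i$ has $u_i=1>v_i$, and take the smallest. Lowering it preserves (A1). It could violate (A2) only if $u_k=1$ for some $k\in R$ with $k<i$. Minimality would then give $v_k=1$, and (A2) for $v$ would give $v_i=1$, a contradiction.

If there is no such $i$, the frames differ only in entries with $u_i=0$ and $v_i=-1$. The smallest of these is the first item of $S$ at which $u$ is not $-1$. Lowering it preserves both conditions.

By Equation (1),

$$X_c^u=\min\{X_c^{u'},\ \phi X_c^{u'}+(1-\phi)X_i^{u'}\}.$$

The induction hypothesis applies to $X_c^{u'}$, since $v\le u'$. To apply it to $X_i^{u'}$, we need an admissible $v'\le u'$ with $X_i^{v'}=y_i$.

- If $i\in R$, then $u_i=1$. Take $v'=u(i)$, which is at most $u'$ by (A2).
- If $i\in S$, then $u_i\ge0$. Take $v'=p(i+1)=u(i)-e_i$, which is at most $u'$ by (A1).

Minima of linear forms are closed under minima and nonnegative combinations, which completes the induction. □

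## 4 Convex Polytopes for the Mallows Posterior

**Definition 3** (Base and modes). *A* base *of $\nu$ is a set $S$ that contains every demoted item, and every item below an item of $S$. For $c\in S$, let*

$$\theta(c)=\max\bigl(\{c\}\cup\{j\notin S: j\succ c\}\bigr).$$

*A* mode on $S$ *is a ranking of $S$, consistent with $\succ$, such that whenever $b$ immediately precedes $c$,*

$$b\succ c\quad\text{or}\quad b<\theta(c). \tag{3}$$

*We denote the number of modes on $S$ by $M_S$. The empty base has one mode.*

The set $[m]$ is always a base, and its modes are exactly the local modes.

**Theorem 1.** *There is a randomized algorithm that receives evidence $\nu$, a base $S$ of $\nu$, a rational $\phi\in(0,1]$ and $\varepsilon\in(0,1/4)$, and outputs:*

1. *a number that lies in $(1\pm\varepsilon)P(\nu)$ with probability at least $1-\varepsilon$, and*
2. *a ranking whose distribution is within total variation distance $\varepsilon$ of $P_\nu$.*

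*Its running time is $M_S$ times a polynomial in the input size and $1/\varepsilon$.*

**Corollary 1.** *The factor $M_S$ can be replaced by the number of local modes. It can also be replaced by $k!$, where $k$ counts the items that are demoted or below a demoted item. In particular, the time is polynomial, uniformly in $\phi$, in each of these cases.*

1. *There is only one local mode.*
2. *The evidence consists of one list, any preferences of unlisted items over listed items, and any agreeing preferences among the unlisted items.*
3. *The evidence consists of one list with ties (an ordered partition of a subset), and any agreeing preferences among the unlisted items.*

*Proof.* For the two bounds, take $S=[m]$ and the smallest base, respectively. Case 1 follows from the first bound. In cases 2 and 3 the listed items form a base. In case 2 it has only one consistent ranking. In case 3 we have $\theta(c)=c$, so (3) forces each tied group to be sorted. □

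Reversing the reference ranking and all preferences preserves the model, so each of these statements has a mirror image.

**Example 2.** The evidence $\{m\succ1\}$ has $2^{m-2}$ local modes: any subset of the other items can be placed, sorted, ahead of the adjacent pair $m,1$, with the rest sorted behind it. The base $\{1\}$ has one mode. It remains a base after we add any agreeing preferences among $2,\dots,m$.

Approximation is needed even when $M_S=1$. Every partial order can be labeled so that all its preferences agree, and at $\phi=1$ the exact problem is then #P-hard.

For the rest of this section, fix a base $S$ and the corresponding map $\Phi$.

### 4.1 One Piece for Each Mode

For a mode $\tau$, let $\nu_\tau$ consist of:

- all pairs $a\succ b$ of $\nu$'s transitive closure;
- all inversions of $\tau$, ordered as in $\tau$;
- all pairs of items of $S$ with $c<b<\theta(c)$, ordered as in $\tau$.

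We call $\Omega(\nu_\tau)$ the *piece* of $\tau$. It is nonempty, since it contains the ranking that lists $R$ in increasing order and then $\tau$.

**Lemma 2.** *The union of the pieces is $\Omega(\nu)$.*

*Proof.* Every piece lies in $\Omega(\nu)$. Given $r\in\Omega(\nu)$, restrict it to $S$ and repeatedly swap an adjacent pair $b,c$ that violates (3). Such a swap respects $\succ$, removes one inversion and creates none. So the process ends in a mode $\tau$, all of whose inversions are inversions of $r$. A pair with $c<b<\theta(c)$ is never swapped. Hence $r\in\Omega(\nu_\tau)$. □

**Lemma 3.** *The modes on $S$ can be listed in time $M_S\cdot\operatorname{poly}(m)$.*

*Proof.* By backtracking, it suffices to test whether a prefix $\pi$ that respects $\succ$ and (3) extends to a mode. Call an unplaced item *eligible* if all the items of $S$ preferred to it are placed and appending it respects (3). The test repeatedly appends the smallest eligible item, and succeeds if it places all of $S$.

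During the test, an eligible item $c$ stays eligible until it is placed, because any item $b$ chosen instead has $b<c\le\theta(c)$.

Suppose the test fails although some mode $\tau$ extends $\pi$. Let $c$ be the first item of $\tau$ left unplaced. Then $c$ was never eligible, although all items of $S$ preferred to it were placed. If one of those lies outside $\pi$, then $c$ became eligible when the last of them was placed. So they all lie in $\pi$. Now if $c$ directly follows $\pi$ in $\tau$, it was eligible at the start. Otherwise it was eligible just after the test placed the item preceding it in $\tau$. Both cases are contradictions. □

### 4.2 Every Piece Is Convex

**Theorem 2.** *For every mode $\tau$ on a base $S$, the set $K_\tau=\Phi(O(\nu_\tau))$ is a convex polytope, and*

$$P(\nu_\tau)=m!\,\phi^{k_S}\operatorname{vol}(K_\tau)/Z .$$

*Proof.* The formula follows from Proposition 1. We prove convexity along the insertion order. Let $K'$ be the set of coordinate vectors of the items inserted so far, over all $x$ that obey the pairs of $\nu_\tau$ among these items. The next item $j$ obeys its pairs with earlier items exactly when

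$$\max\bigl(\{0\}\cup\{X_a^{u(j)}\}_a\bigr)\ \le\ y_j\ \le\ \min_c X_c^{u(j)}. \tag{4}$$

Here $a$ ranges over the earlier items that $\nu_\tau$ puts ahead of $j$, and $c$ ranges over $\infty$ and the earlier items that it puts behind $j$. Assume that $K'$ is a convex polytope. It suffices to show that, on $K'$, the lower bound is a maximum of finitely many affine functions and the upper bound is a minimum of finitely many.

*Case 1: $j\in S$.* The frame is $p(j)$. Each $i\in S$ changes the frame from $p(i)$ to $p(i+1)$, and Equation (2) updates a position $X$ by

$$X\mapsto\max\{X,\ (X-(1-\phi)y_i)/\phi\}. \tag{5}$$

Starting from $X_a^{p(a+1)}=y_a$, this shows that $X_a^{p(j)}$ is a maximum of linear forms. That settles the lower bound.

For the upper bound, let $D$ be the set of items that follow $j$ in $\tau$. The earlier items that $\nu_\tau$ puts behind $j$ are exactly those of $D\cap[1,j)$. Define

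$$U_i=\min\{X_c^{p(i)}: c\in D\cap[1,i)\text{ or }c=\infty\}.$$

Then $U_1=1$, and $U_j$ is the upper bound in (4). For $i<j$ there are three possibilities.

- If $i\notin S$, then $U_{i+1}=U_i$.
- If $i\in D$, then $U_{i+1}=\min\{U_i,y_i\}$, since (5) does not move positions that are at most $y_i$.
- If $i\in S\setminus D$, then $i$ precedes all of $D$ in $\tau$. It forms an inversion with each item of $D\cap[1,i)$, so $\nu_\tau$ puts it ahead of them all. Hence $U_{i+1}=(U_i-(1-\phi)y_i)/\phi$ on $K'$.

Each step preserves being a minimum of affine functions.

*Case 2: $j\in R$.* No item of $S$ is preferred to $j$, because $S$ is closed downward. No larger item is preferred to $j$, because $j$ is not demoted. So the lower bound in (4) is $0$.

For each $c$ in the upper bound, Lemma 1 reduces the task to finding an admissible $v\le u(j)$ such that $X_c^v$ is affine on $K'$. The coordinates used by the lemma all belong to earlier items.

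- If $c$ is an item larger than $j$, take $v=u(c)$. Then $X_c^v=y_c$.
- If $c=\infty$, take $v=p(j)$. The position starts at $1$ and always follows the second branch of (5).
- If $c<j$, then $c\in S$ and $j\le\theta(c)$. Take $v=p(j)$. The order between $c$ and each item of $S\cap(c,j)$ is fixed by $\nu_\tau$. So each update (5) leading from $y_c$ to $X_c^v$ follows the same branch throughout $K'$. □

### 4.3 The Algorithm

*Proof of Theorem 1.* List the $M=M_S$ modes by Lemma 3.

Each $K_\tau$ meets the conditions of Fact 1. To test a point, we recover $x$ in insertion order and check the pairs of $\nu_\tau$. This solves a triangular rational linear system, so the numbers have polynomial length. The body lies in $[0,\phi^{-m}]^m$. It contains a known full-dimensional simplex $\Phi(O(r))$ whose vertices have polynomial length, and hence a known ball of radius $2^{-\operatorname{poly}}$.

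Compute estimates $w_\tau\in(1\pm\varepsilon)P(\nu_\tau)$, each with failure probability $\varepsilon/M$, and assume that all succeed. Let $w=\sum_\tau w_\tau$. A *round* has three steps.

1. Choose a mode $\tau$ with probability $w_\tau/w$.
2. Draw a uniform point of $K_\tau$ and decode it into a ranking $r$.
3. Scan the modes in a uniformly random order, generated on demand, until one is found whose piece contains $r$. Accept $r$ if this mode is $\tau$.

Suppose first that step 2 is exact. If $k$ pieces contain $r$, then step 3 accepts with probability $1/k$. By Lemma 2, a round therefore accepts a given $r\in\Omega(\nu)$ with probability $(1\pm\varepsilon)P(r)/w$. So an accepted ranking is within total variation distance $O(\varepsilon)$ of $P_\nu$. The overall acceptance probability is

$$\alpha=(1\pm\varepsilon)P(\nu)/w,$$

and $\alpha\ge1/M$ because $k\le M$.

Given $r$, the expected length of the scan is $(M+1)/(k+1)\le M/k$. A round thus scans at most $M\alpha$ modes in expectation. By Wald's identity, the expected number of modes scanned per acceptance is at most $M$.

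Run until $\lceil\varepsilon^{-3}\rceil$ rounds have accepted. By Chebyshev's inequality, the average number of rounds per acceptance is $(1\pm\varepsilon)/\alpha$ with probability at least $1-\varepsilon$. This gives the estimate of $P(\nu)$.

Finally, implement step 2 with error $\delta=\varepsilon^4/M$, and stop the algorithm after $1/\varepsilon$ times the bound on its expected time. Each change affects the output distribution by $O(\varepsilon)$. Rescaling $\varepsilon$ by a constant completes the proof. □

## 5 Two Lists Are Hard

Corollary 1 covers two disjoint lists if one of them agrees with the reference ranking. If two disjoint lists together contain all the items, dynamic programming over pairs of prefixes computes $P(\nu)$ exactly. Without these assumptions the problem is inapproximable.

**Theorem 3.** *For every $\gamma>0$ there is $c>0$ such that the following holds. Given evidence $\nu$ consisting of two disjoint lists over some of the $m$ items, and a dispersion $\phi\le1-m^{-\gamma}$, it is NP-hard to approximate $P(\nu)$ within a factor $\exp(m^c)$. Unless NP = RP, no polynomial-time algorithm samples within total variation distance $1/2$ of $P_\nu$ on these inputs.*

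The dispersion in the reduction depends on $m$, and the theorem makes no claim about a fixed $\phi$. We design the lists so that their interleaving makes $n$ essentially independent fair binary choices. The unlisted items then couple these choices.

### 5.1 The Construction

Let $H$ be an $n\times n$ nonnegative integer matrix whose rows sum to $4$. Deciding whether $Hs=0$ for some $s\in\{\pm1\}^n$ is the positive 2-in-4 satisfiability problem, which is NP-complete [Schaefer, 1978]. Repeated rows and unused variables let us assume that $H$ is square and $n$ is large. Set

$$\kappa=n^{-7},\quad N=n^{18},\quad L=n^{40},\quad b=2L^{\lceil 3+1/\gamma\rceil},\quad \phi=1-1/L=e^{-\lambda}.$$

Then $1/L\le\lambda\le1/L+1/L^2$.

The reference ranking is a sequence of *bands*, each ordered arbitrarily inside. From first to last, they are:

- the *low* bands $(v,-6),\dots,(v,-1)$, for $v=1,\dots,n$ in turn;
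- the *middle* bands $E_0,F_0,E_1,F_1,\dots,E_n,F_n,E_{n+1}$;
- the *high* bands $(v,1),\dots,(v,6)$, for $v=1,\dots,n$ in turn.

Each band $F_i$ holds $N$ unlisted items. All other items are listed.

A *block* $\langle h,l\rangle_v$ is a sequence of $b$ new items, taken alternately from the bands $(v,h)$ and $(v,l)$, starting with $(v,h)$. The two lists are $A_1\cdots A_n$ and $B_1\cdots B_n$, where

$$A_v=\langle1,-6\rangle_v\,\langle5,-3\rangle_v\ Q_v\ \langle3,-5\rangle_v\,\langle6,-1\rangle_v,\qquad B_v=\langle4,-2\rangle_v\,\langle2,-4\rangle_v .$$

We call these blocks $A_v^1,\dots,A_v^4$ and $B_v^1,B_v^2$. Each $Q_v$ is a nonempty sequence of *probes*, which are items of the bands $E_e$. We choose them in Section 5.3, using at most $L$ in total. Then $m$ is polynomial in $n$, and $m\ge L^{1/\gamma}$ gives $\phi\le1-m^{-\gamma}$.

### 5.2 Interleaving the Lists

Let $\mu$ be the distribution on interleavings $\omega$ of the two lists with weight $\phi^{d(\omega)}$. Up to an additive constant, $d(\omega)$ equals

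$$\sum \operatorname{sgn}(z'-z), \tag{6}$$

summed over the pairs in which an item $z'$ of the second list is ahead of an item $z$ of the first.

Call $\omega$ *separated* if all items of $A_v$ and $B_v$ precede all items of $A_{v+1}$ and $B_{v+1}$, for every $v<n$. Call it *polarized with signs $s$* if it is separated and, for every $v$, all but at most $b/L$ items of $B_v$ are behind all of $Q_v$ (when $s_v=1$) or ahead of all of $Q_v$ (when $s_v=-1$).

**Lemma 4.** *Under $\mu$, the interleaving is polarized with probability at least $1-e^{-L}$, and all sign vectors are equally likely.*

*Proof. Separation.* Obtain $\bar\omega$ from $\omega$ by moving each item of each $B_v$ past as few first-list items as possible, so that it lies behind $A_v^1$ and ahead of $A_v^4$.

Fix $v$. For each first-list item $z$ up to the end of $A_v^1$, let $\ell(z)$ count the items of $B_v$ ahead of $z$ in $\omega$. Read backward, these numbers form an integer partition. Let $\Delta$ be the contribution to (6) of the pairs they count.

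A low $z$ is smaller than all of $B_v$, so it contributes $\ell(z)$. Any other such $z$ lies between the low and high items of $B_v$ in the reference ranking. It contributes at least $0$, because a prefix of $B_v$ has at least as many high items as low ones.

Since $A_v^1$ alternates and ends with a low item, its values $\ell(z)$ sum to at most $2\Delta$. Every earlier $z$ has $\ell(z)\le2\Delta/b$. The first list has at most $5nb$ items, so the partition has size at most $12n\Delta$. Moreover, if an item of $B_v$ precedes an item of $A_{v-1}$, then $\Delta\ge b/2$.

The mirror argument applies to the items of $B_v$ behind the start of $A_v^4$. We obtain $2n$ partitions, which together with $\bar\omega$ determine $\omega$. Their contributions sum to $d(\omega)-d(\bar\omega)$. If $\omega$ is not separated, this sum is at least $b/4$ plus $1/(24n)$ times their total size.

The generating function of partitions satisfies $\prod_{j\ge1}(1-e^{-tj})^{-1}\le e^{2/t}$ for $t>0$. With $t=\lambda/(24n)$, this gives

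$$\mu(\text{not separated})\le\exp(-\lambda b/4+96n^2/\lambda)\le e^{-2L}.$$

*Polarization.* Given separation, the interleavings of $A_v$ with $B_v$ are independent for different $v$. The average of $\operatorname{sgn}(z'-z)$ over a pair of blocks is as follows.

| | $A_v^1$ | $A_v^2$ | $A_v^3$ | $A_v^4$ |
|---|---|---|---|---|
| $B_v^1$ | $1/2$ | $0$ | $1/2$ | $-1/2$ |
| $B_v^2$ | $1/2$ | $-1/2$ | $0$ | $-1/2$ |

Cut each block into consecutive couples of items. Only $O(b)$ pairs of couples from different lists are interleaved with each other, and each probe contributes $0$ or $1$. So the part of (6) that comes from $A_v$ and $B_v$ is a constant plus $\frac12(a_1+a_2+a_3+a_4)+O(b)$. Here $a_1,\dots,a_4$ count, respectively, the pairs with an item of

$$B_v\text{ ahead of }A_v^1,\qquad A_v^2\text{ ahead of }B_v^2,\qquad B_v^1\text{ ahead of }A_v^3,\qquad A_v^4\text{ ahead of }B_v .$$

Placing all of $B_v$ between $A_v^3$ and $A_v^4$ gives $a_1+\dots+a_4=b^2$.

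In every interleaving, $\max\{a_2,a_3\}=b^2$. Indeed, if an item of $B_v^2$ precedes an item of $A_v^2$, then all of $B_v^1$ precedes all of $A_v^3$. If neither polarization holds at $v$, then also $\min\{a_2,a_3\}\ge b^2/L$. There are at most $2^{7b}$ interleavings, so this event has conditional probability at most

$$2^{7b}\exp\bigl(-\lambda b^2/(2L)+O(\lambda b)\bigr)\le e^{-2L}.$$

A union bound proves the first claim.

*Symmetry.* Regard the probes as lying in band $0$. Reading $A_v$ or $B_v$ backward then negates its sequence of band numbers. Reversing the pattern in which $A_v$ and $B_v$ interleave therefore preserves the number of inversions between them. It also exchanges the two polarizations. □

### 5.3 The Unlisted Items

An interleaving $\omega$ of the $m_0$ listed items has slots $t=0,\dots,m_0$. For a listed item $z$, let $\chi_i(z)=1$ if $z$ precedes $F_i$ in the reference ranking, and $\chi_i(z)=-1$ otherwise. Relative to slot $0$, an item of $F_i$ in slot $t$ has weight

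$$f_i(t)=\exp\Bigl(\lambda\sum_{z\text{ among the first }t\text{ items of }\omega}\chi_i(z)\Bigr).$$

The blocks alternate between high and low, so they contribute $O(\lambda)$ to the exponent. There are at most $L$ probes, so $f_i(t)=\Theta(1)$. Let $\bar f_i$ be the average of $f_i$ over the slots, and let $\Psi(\omega)=\sum_{i=0}^n\ln\bar f_i$.

**Lemma 5.** *There is a number $\Gamma$, computable in polynomial time, such that a Mallows ranking induces each interleaving $\omega$ with probability*

$$\Gamma\,\mu(\omega)\exp\bigl(N\Psi(\omega)+O(1)\bigr).$$

*Proof.* There are $k=(n+1)N$ unlisted items, and $k^2\le L\le m_0$. Inversions among them change a weight by a factor between $\phi^{k^2}=\Omega(1)$ and $1$. Ignore these inversions and insert the items one at a time. The places available to an item of $F_i$ have total relative weight $(m_0+1)\bar f_i+O(k)$. The error terms together contribute a factor $(1+O(k/m_0))^k=O(1)$.

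So we may take $\Gamma=\phi^{d_0}(m_0+1)^kZ_0/Z$. Here $d_0$ counts the inversions between listed and unlisted items when the latter are all in slot $0$. The sum $Z_0=\sum_\omega\phi^{d(\omega)}$ is computed by dynamic programming over pairs of prefixes. □

For each $v$, let $J_v\in\mathbb Q^{\{0,\dots,n\}}$ be the vector with sum $0$ and differences $J_v(i)-J_v(i-1)=H_{iv}$. It is nondecreasing, and $\sum_v|J_v(i)|\le4n$ for every $i$.

**Lemma 6.** *One can compute in polynomial time a choice of probes and a rational $C$, with $|C|\le 1$, such that every $\omega$ polarized with signs $s$ satisfies*

$$N\Psi(\omega)=NC-\frac{n^2}{72}\Bigl\|\sum_v s_vJ_v\Bigr\|^2+O(n).$$

*Proof.* Up to $O(1/(nL))$, the fraction of slots behind any given item of $Q_v$ is

$$T_v=t_v+\frac{s_v}{6n},\qquad\text{where } t_v=\frac{2(n-v)+1}{2n}.$$

These fractions decrease with $v$. Let $\zeta$ be uniform on $[0,1]$ and let $I_v=\mathbb 1[\zeta<T_v]$. Then

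$$\sum_i\operatorname{Var}\Bigl(\sum_vJ_v(i)I_v\Bigr)=\sum_{v,v'}\langle J_v,J_{v'}\rangle\,(T_{\max(v,v')}-T_vT_{v'}).$$

Substitute $T_vT_{v'}=t_vT_{v'}+t_{v'}T_v-t_vt_{v'}+s_vs_{v'}/(36n^2)$. The right side becomes

$$V+\sum_vc_vT_v-\frac1{36n^2}\Bigl\|\sum_vs_vJ_v\Bigr\|^2, \tag{7}$$

where the rationals $V$ and $c_v$ do not depend on $s$, and $|V|+\sum_v|c_v|=O(n^3)$.

Passing $Q_v$ adds $\lambda\sum_{z\in Q_v}\chi_i(z)$ to $\ln f_i$. We want this jump to be

$$g_v(i)=\kappa J_v(i)-\frac{\kappa^2c_v}{2(n+1)}.$$

A probe in $E_e$, for $1\le e\le n$, raises the difference between the jumps at $e$ and $e-1$ by $2\lambda$, and changes no other difference. A probe in $E_0$ or $E_{n+1}$ shifts all jumps by $\lambda$ or $-\lambda$. The vector $g_v$ is nondecreasing with entries $O(n\kappa)$. By rounding, we can therefore meet it within $O(n/L)$ using a nonempty group of $O(n\kappa L)$ probes. In total this is fewer than $L$.

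Let $W_i=\sum_vg_v(i)I_v$. The estimates above give $\bar f_i=\mathbb E\,e^{W_i}+O(n^2/L)$. Since $|W_i|=O(n\kappa)$,

$$\ln\bar f_i=\mathbb EW_i+\frac{\kappa^2}{2}\operatorname{Var}\Bigl(\sum_vJ_v(i)I_v\Bigr)+O(n^3\kappa^3).$$

Each $J_v$ sums to zero, so $\sum_i\mathbb EW_i=-\frac{\kappa^2}2\sum_vc_vT_v$. This cancels the contribution of the middle term of (7). The lemma follows with $C=\kappa^2V/2$, because $N\kappa^2=n^4$ and $Nn^4\kappa^3=n$. □

*Proof of Theorem 3.* The vector $\sum_vs_vJ_v$ sums to zero, and its consecutive differences are the entries of $Hs$, which are even integers. Its squared norm is therefore $0$ if $Hs=0$, and at least $2$ otherwise.

Every interleaving has $N\Psi(\omega)=O(n^{19})$. By Lemmas 4 and 5, the unpolarized ones contribute at most $\Gamma\exp(-L+O(n^{19}))$ to $P(\nu)$, which is negligible. Each sign vector has $\mu$-probability at least $2^{-n-1}$. Lemma 6 now gives

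$$\ln\frac{P(\nu)}\Gamma-NC\ \begin{cases}\ \ge-O(n)&\text{if some }s\text{ has }Hs=0,\\[2pt] \ \le-n^2/36+O(n)&\text{otherwise.}\end{cases}$$

Choose $c$ so that $m^c\le n$. An approximation within $\exp(m^c)$ then distinguishes the two cases.

In the first case, the same estimates show that with probability $1-o(1)$ a posterior sample is polarized with signs that solve $Hs=0$. A sampler with error $1/2$ would thus find a verifiable solution with probability at least $1/3$, which implies NP = RP. □

## 6 Conclusions

In continuous insertion coordinates, the Mallows posterior is the uniform distribution on a union of convex polytopes, one for each mode on a base. This gives approximate inference for arbitrary evidence and dispersion at a polynomial cost per mode. Simplicity of the evidence alone gives no such guarantee: when the dispersion may approach 1, two lists and the items they omit already encode an NP-hard problem.

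We have not shown that the linear dependence on $M_S$ is optimal. Theorem 1 also does not settle two natural cases, in both of which every base can have exponentially many modes. One is an arbitrary set of disjoint comparisons. The other is a bounded number of contradicting comparisons added to unrestricted agreeing evidence.
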